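\documentclass[12pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{tikz}

\title{A Short Proof of the Logarithmic Lower Bound\\ for the Nearest Neighbor Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\small
We show that on $n\ge 3$ cities placed along a regular zigzag the nearest neighbor
rule, with a suitable start and suitable tie breaking, returns a tour of at least
$\frac14(\log_2 n+1)$ times the optimum length. This gives a simpler proof of the lower
bound of Hougardy and Wilde for graphic, euclidean, and rectilinear traveling salesman
instances. The argument only halves intervals of integers. It needs no connecting
gadget and no special values of $n$.
\end{abstract}

{\small\textbf{keywords:} traveling salesman problem; nearest neighbor rule; lower bound}

\section{Introduction}

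An instance of the \emph{traveling salesman problem} (TSP) consists of $n$ cities and
symmetric distances $d_{i,j}$, and the task is to find a shortest closed tour through all
cities. The instance is \emph{metric} if the triangle inequality holds. It is
\emph{euclidean} or \emph{rectilinear} if the cities lie in the plane and distances are
measured in the $L^2$-norm or the $L^1$-norm, respectively. It is \emph{graphic} if $d$ is
the shortest path metric of a connected unweighted graph on the cities.

The \emph{nearest neighbor rule} (NNR) begins in some city and keeps moving to a closest
unvisited city. When none is left, it returns to its start. Both the start and the choice
among equally close cities are arbitrary. We call a possible outcome an \emph{NNR tour},
and the sequence of cities visited up to some moment a \emph{partial NNR tour}. The
\emph{approximation ratio} of the rule on a class of instances is the supremum, over these
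instances and their NNR tours, of the tour length divided by the optimum length. All
logarithms have base~2.

\subsection{Known Results}

For metric instances the approximation ratio has order $\log n$. This is due to
Rosenkrantz, Stearns, and Lewis~\cite{RSL1977}, whose upper bound is
$\frac12\lceil\log n\rceil+\frac12$ and whose examples have leading constant $\frac13$.
Hurkens and Woeginger~\cite{HW2004} found simpler examples, with constant $\frac14$ in the
graphic case and $\sqrt3-\frac32$ in the euclidean case. Fritsch~\cite{Fri2020} adapted
their graphic construction to weighted trees. By a longer argument
Pritchard~\cite{Pri2007} reached the asymptotically optimal constant $\frac12$ for graphic
instances.

Hougardy and Wilde~\cite{HoWi2015} proved the lower bound $\frac14\log n-1$ for graphic,
euclidean, and rectilinear instances with a single construction. They use the
$2\times(8\cdot2^k-3)$ grids, for which their computation gives $\frac14(\log n-1)$.
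Starting from an explicit route through ten cities, they repeatedly join two copies of a
grid by a $2\times3$ gadget. The route through the gadget and the exact widths ensure that
each long step stays in one row and is no longer than a step out of the grid.

\subsection{Our Contribution}

We prove the theorem of Hougardy and Wilde in the slightly stronger form
$\frac14(\log n+1)$, for every $n\ge3$. The recursive pattern of our tour is the one
of~\cite{HW2004} and~\cite{HoWi2015}: visit the left part, pass the middle, visit the right
part, and come back to the middle. Chains of triangles also occur already
in~\cite{HW2004}, and from~\cite{HoWi2015} we take the idea of covering the three cases by
two conditions on the distances.

The simplification comes from using instances in which $d_{i,j}$ is a nondecreasing
function of $|i-j|$. The rule then runs on the integers, and there are no rows to keep
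track of. The gadget is replaced by a single step over one city, the base case has at most
two steps, and only one step of the recursion requires a comparison of distances. The
induction applies to every interval, so no sequence of matching sizes has to be built.

\section{The Construction of Zigzag Instances}\label{sec:construction}

Let $n\ge3$. The cities are $1,\ldots,n$, and distinct cities $i,j$ have distance
$d_{i,j}=f(|i-j|)$, where
\begin{itemize}
\item[(i)] $1=f(1)=f(2)\le f(3)\le f(4)\le\cdots$, and
\item[(ii)] $f(t)\ge t/2$ for all $t\ge1$.
\end{itemize}

There are instances of this form in all three classes. The graph in which $i$ and $j$ are
adjacent for $|i-j|\in\{1,2\}$ gives $f(t)=\lceil t/2\rceil$. In the plane, put city $i$ at
$(i/2,0)$ if $i$ is even and at $(i/2,h)$ if $i$ is odd; see Figure~\ref{fig:zigzag}. With
$h=1/2$ the rectilinear distances are again given by $f(t)=\lceil t/2\rceil$. With
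$h=\sqrt3/2$ the euclidean distances are given by $f(t)=t/2$ for even $t$ and
$f(t)=\frac12\sqrt{t^2+3}$ for odd $t$. In each case $f(1)=f(2)=1$ and
$t/2\le f(t)\le(t+1)/2$, which implies (i) and~(ii).

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.9]
\foreach \i in {1,3,5,7,9} \coordinate (c\i) at (0.5*\i,0.866);
\foreach \i in {2,4,6,8,10} \coordinate (c\i) at (0.5*\i,0);
\draw[gray!50] (c1)--(c2)--(c3)--(c4)--(c5)--(c6)--(c7)--(c8)--(c9)--(c10);
\draw[gray!50] (c1)--(c9) (c2)--(c10);
\foreach \i in {1,3,5,7,9} \fill (c\i) circle(0.045) node[above=2pt] {$\i$};
\foreach \i in {2,4,6,8,10} \fill (c\i) circle(0.045) node[below=2pt] {$\i$};
\foreach \i/\j in {2/4,4/3,3/5,5/7,7/9,9/8,8/6}
  \draw[blue,thick,->,shorten >=4pt,shorten <=4pt] (c\i)--(c\j);
\draw[blue,thick,->,shorten >=4pt,shorten <=4pt] (c6) to[bend right=42] (c10);
\end{tikzpicture}
\caption{The zigzag with ten cities. The arrows show the partial NNR tour of
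Lemma~\ref{lem:interval} for $a=1$ and $b=e=10$.}
\label{fig:zigzag}
\end{figure}

By (i), the rule may always step from $i$ to an unvisited city $j$ with $|i-j|\le2$. In
particular it may skip a city and save it for later. We write $[a,b]$ for
$\{a,a+1,\ldots,b\}$ and set $g(x):=\frac x4\log\frac x2$.

\begin{lemma}\label{lem:interval}
Let $[a,b]$ be an interval of $s\ge2$ cities and let $e\in\{a,b\}$. Suppose that a partial
NNR tour ends in $a+1$ and contains no other city of $[a,b]$. Then the rule can continue
along a path of length at least $g(s)$ that visits all remaining cities strictly between
$a$ and $b$, ends in $e$, and visits no other new city.
\end{lemma}

\begin{proof}
The proof is by induction on $s$. If $s=2$, then $g(s)=0$, and we either are in $e$ already
or reach it by a step of length~1. If $s=3$ or $s=4$, then $g(s)\le1$, and we take the path
$(a+1,e)$ or $(a+1,a+2,e)$, respectively, whose steps have length~1.

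Let $s\ge5$. Choose a city $m$ by rounding $(a+b)/2$ towards $e$, if rounding is necessary.
Then $a+2\le m\le b-2$ and
\begin{equation}\label{eq:middle}
|e-m|~=~\min\{m-a,\,b-m\}~\ge~\frac s2-1.
\end{equation}
We continue the tour along
$$a+1~\leadsto~m-1~\to~m+1~\leadsto~m~\to~e.$$
The first part is given by the induction hypothesis for $[a,m-1]$ with end $m-1$. The step
over $m$ has length~1 and is therefore allowed. After it, $m+1$ is the only visited city of
$[m,b]$, so the induction hypothesis for $[m,b]$ with end $m$ gives the third part. Now all
cities strictly between $a$ and $b$ are visited, while $a$ and $b$ are not. By
(\ref{eq:middle}) and~(i), the city $e$ is thus a closest unvisited city to $m$, and the
last step is allowed too.

By (\ref{eq:middle}) and~(ii), the two single steps together have length at least
$1+(\frac s4-\frac12)>\frac s4$. The intervals $[a,m-1]$ and $[m,b]$ partition $[a,b]$, so
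their sizes $p$ and $q$ add up to $s$. Since $g$ is convex, the path has length at least
$$g(p)+g(q)+\frac s4~\ge~2g\Bigl(\frac s2\Bigr)+\frac s4~=~g(s).$$
\qed
\end{proof}

\begin{theorem}\label{thm:main}
For every $n\ge3$ there are a graphic, a euclidean, and a rectilinear TSP instance with $n$
cities on each of which the nearest neighbor rule has approximation ratio at least
$\frac14(\log n+1)$, and hence more than $\frac14\log n-1$.
\end{theorem}

\begin{proof}
Take any of the three instances above. Visiting the odd cities in increasing order and then
the even cities in decreasing order gives a tour of length~$n$.

Start the rule in city $2$ and apply Lemma~\ref{lem:interval} with $a=1$ and $b=e=n$. Only
city $1$ is left. Going there and returning to $2$ adds $f(n-1)+1\ge n/2$. The resulting
NNR tour has length at least $g(n)+\frac n2=\frac n4(\log n+1)$.
\qed
\end{proof}

\section{Comments}

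Like the grids of~\cite{HoWi2015}, the zigzag works for every $L^p$-norm with
$1\le p\le\infty$. Choose $h>0$ such that $\|(1/2,h)\|_p=1$. For odd $t$ we then have
$t/2\le\|(t/2,h)\|_p\le(t-1)/2+1$, so (i) and~(ii) hold as before.

The ratio also remains logarithmic if the start $c$ is prescribed and only the ties are
ours to break. By the symmetry $i\mapsto n+1-i$ we may assume $c\le(n+1)/2$. If $c\ge2$,
apply Lemma~\ref{lem:interval} to $[c-1,n]$. If $c=1$, step to $3$ and apply it to $[2,n]$.
Either interval has at least $n/2$ cities, so some NNR tour from $c$ has at least
$g(n/2)/n=\frac18(\log n-2)$ times the optimum length.

\begin{thebibliography}{9}

\bibitem{Fri2020}
R.~Fritsch.
Online graph exploration on trees, unicyclic graphs and cactus graphs.
arXiv:2004.06690, 2020.

\bibitem{HoWi2015}
S.~Hougardy and M.~Wilde.
On the nearest neighbor rule for the metric traveling salesman problem.
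\emph{Discrete Applied Mathematics}, 195:101--103, 2015. arXiv:1401.2071.

\bibitem{HW2004}
C.~A.~J. Hurkens and G.~J. Woeginger.
On the nearest neighbor rule for the traveling salesman problem.
\emph{Operations Research Letters}, 32(1):1--4, 2004.

\bibitem{Pri2007}
D.~Pritchard.
Nearest neighbor network traversal.
arXiv:cs/0702114, 2007.

\bibitem{RSL1977}
D.~J. Rosenkrantz, R.~E. Stearns, and P.~M. Lewis~II.
An analysis of several heuristics for the traveling salesman problem.
\emph{SIAM Journal on Computing}, 6(3):563--581, 1977.

\end{thebibliography}

\end{document}
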